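# Exact Conservatism of Buffered Probabilities and Optimal Approximation of Gaussian Quadratic Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Buffered probabilities are used in place of failure probabilities because they are conservative and lead to convex constraints. We determine the price of this substitution when the loss is a quadratic function of Gaussian inputs, in any dimension. For every order $p\ge1$, we prove sharp upper and lower bounds on the $p$th moment buffered probability in terms of the failure probability, valid at all thresholds. For convex quadratic losses, its $p$th power is asymptotic to a fixed multiple of the failure probability as the latter tends to zero, uniformly over the losses. We then find the exact factor by which convexifying a Gaussian quadratic chance constraint can inflate its risk level $\varepsilon$. The worst factor over $\varepsilon<0.3173\ldots$ is approximately $2.151$, and the buffered probability achieves it. For losses without linear terms, the factor tends to approximately $1.445$ as $\varepsilon\to0$. When the loss depends affinely on a design in a polytope, these two constants are also the thresholds of polynomial-time approximability in their respective settings, unless P = NP.

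**Keywords** Buffered Probability, Chance Constraints, Gaussian Quadratic Forms, Hardness of Approximation

**Mathematics Subject Classification** 90C15, 60E15, 68Q17

## 1 Introduction

Reliability requirements in engineering and finance are often stated as a chance constraint $P(X;x):=\mathbb P(X>x)\le\varepsilon$ on a random loss $X$. Such constraints need not be convex, which is one motivation for the buffered probability of exceedance (bPOE) [13,19]. In [10], Kouri extends bPOE to every order $p\ge1$. For a loss without atoms, the extension is given by

$$\bar P_p(X;x)^p=\inf_{a\ge0}\mathbb E[(a(X-x)+1)_+^p].\tag{1}$$

This is a quasi-convex upper bound on $P(X;x)$, and orders $p>1$ give smooth optimization problems. Pinelis studies the same quantity as a tail bound [16].

An upper bound alone does not tell a designer how many acceptable designs are discarded, or whether another method would discard fewer. Kouri tabulates the gap for a normal variable and applies (1) to elastic compliance, which is quadratic in the load. We study both questions for quadratic functions of Gaussian inputs. These also arise in second-order reliability models, delta-gamma portfolios and beamforming.

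Nemirovski and Shapiro [14] show that the first-order bound is the best of the convex generating-function bounds. For log-concave tails, Pinelis [15] proves that $\bar P_p^p\le c_pP$, where $c_p:=\Gamma(p+1)(e/p)^p$. However, even the square of a standard normal variable $g$ does not have a log-concave tail. The works [2,4] analyze the optimal value of a fixed model as $\varepsilon\to0$. Conservative approximations of Gaussian quadratic chance constraints are constructed in [12,22], and [12] gives a nonconvex example. At the single threshold $x=\mathbb E[X]$, comparing bPOE with $P$ amounts to bounding the probability of exceeding the mean. For that problem, see Székely and Bakirov [21] for semidefinite forms and He et al. [9] for indefinite forms.

Let $\kappa:=\mathbb P(g^2>1)=0.3173\ldots$. For every nonconstant Gaussian quadratic loss and every threshold, we prove that

$$\min\Big\{1,\frac{P(X;x)}{1-\kappa}\Big\}\le\bar P_p(X;x)^p\le C_pP(X;x).\tag{2}$$

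The best constant $C_p$ is attained by $g^2$, and $C_1=1/\kappa$. At each value of $P$, the least value of $\bar P_p$ is attained by $-g^2$. For convex quadratic losses, $\bar P_p^p/P\to c_p$ uniformly as $P\to0$.

Our main results concern the constants

$$\rho_1:=\frac{1-\kappa}{\kappa}\approx2.151,\qquad \rho_0:=\Big(\min_{t\ge1}\mathbb E\big[(1+t(g^2-1))_+^{1/2}\big]\Big)^{-1}\approx1.445.\tag{3}$$

Over risk levels $\varepsilon<\kappa$, the worst inflation of risk caused by convexification is exactly $\rho_1$. For losses without linear terms, the inflation tends to $\rho_0$ as $\varepsilon\to0$. In both settings, for affine designs in a polytope, any larger factor is achievable in polynomial time and any smaller factor is NP-hard.

After fixing notation, we prove a chi-square decomposition on which all of these results rest. We apply it first to higher-moment bPOE and then to convexification. We finish with examples and the application to design.

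## 2 Notation and Definitions

Throughout, $g,\xi_0,\xi_1,\ldots$ are independent standard normal variables with distribution function $\Phi$. The letter $C$ denotes absolute constants that may change from line to line. We take (1) as a definition and write $\bar P=\bar P_1$. Bernoulli's inequality gives $\bar P\le\bar P_p^p$. For an event $\Theta$ of positive probability,

$$\mathbb E[X\mid\Theta]\ge x\ \Longrightarrow\ \bar P(X;x)\ge\mathbb P(\Theta),\tag{4a}$$

$$\mathbb E[X\mid X>\eta]\le x\ \Longrightarrow\ \bar P(X;x)\le P(X;\eta).\tag{4b}$$

The first implication is Jensen's inequality, and the second follows by taking $a=1/(x-\eta)$.

We set $Z:=g^2/2$. It has density $\gamma(u)=(\pi u)^{-1/2}e^{-u}$ and tail $S(u):=P(Z;u)$, and $\gamma/S>1$ on $(0,\infty)$. The distribution function $G$ of $g^2$ is concave on $[0,\infty)$, where

$$\sqrt{2u/\pi}\,(1-u/6)\le G(u)\le\sqrt{2u/\pi}.\tag{5}$$

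The class $\mathcal Q$ of *Gaussian quadratic losses* consists of the nonconstant variables distributed as

$$X=x_0+\sum_{i\ge1}\big(\alpha_i(\xi_i^2-1)+\beta_i\xi_i\big),\qquad\sum_i(\alpha_i^2+\beta_i^2)<\infty.\tag{6}$$

By diagonalization, it contains every nonconstant continuous quadratic function of a Gaussian vector in a separable Hilbert space. Its members have densities and moments of all orders. We call $X$ *convex* if all $\alpha_i\ge0$, and we set $\tau:=2\sup_i(\alpha_i)_+$.

We use four known results. Here $\xi$ is a standard normal vector in $\mathbb R^n$.

- **(T1)** Prékopa [17]: marginals of log-concave functions are log-concave.
- **(T2)** Ehrhard [5]: if $F$ is convex, then $y\mapsto\Phi^{-1}(\mathbb P(F(\xi)\le y))$ is concave.
- **(T3)** Lehec [11], sharpening Eldan and Lee [6]: if $F$ is smooth, $\nabla^2F\succeq-\beta I$ and $\mu:=\mathbb E[e^{F(\xi)}]<1$, then $P(F(\xi);0)\le C\max\{1,\beta\}\,\mu/\sqrt{\log(1/\mu)}$.
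- **(T4)** Carbery and Wright [3]: if $F\ne0$ is a polynomial of degree at most two, then $\mathbb P(|F(\xi)|\le s\|F(\xi)\|_2)\le C\sqrt s$.

## 3 Gaussian Quadratic Losses

One additional square makes the tail of any quadratic loss log-concave. Related shape properties of sums and differences of two noncentral gamma variables are studied in [7].

**Proposition 1** *If $X\in\mathcal Q$ is independent of $Z$, then $y\mapsto P(X+\tau Z;y)$ is log-concave.*

*Proof* By passing to the limit, it suffices to treat finite sums in (6). If $\tau=0$, then $X$ is concave in $\xi$ and (T1) applies. Otherwise, scale so that $\tau=2\alpha_1=1$ and write

$$X+Z=N+F_+(\xi')-F_-(\xi''),\qquad N=\tfrac12\big((\xi_1+\beta_1)^2+g^2\big).$$

Here $F_\pm$ are convex functions of disjoint sets of coordinates, and $F_+(\xi')-|\xi'|^2/2$ is concave.

The density of $N$ is proportional to $e^{-u}k(u)$, where $k(u)=I_0(|\beta_1|\sqrt{2u})$ for $u\ge0$ and $k(u)=0$ otherwise. The Bessel product formula $I_0(z)=\prod_l(1+z^2/j_{0,l}^2)$ shows that $k$ is nondecreasing and log-concave. Substituting $w=N+F_+$, we find that $P(X+Z;y)$ is proportional to

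$$\int k(w-F_+(\xi'))\,e^{-w+F_+(\xi')-|\xi'|^2/2-|\xi''|^2/2}\,\mathbf 1_{\{w-F_-(\xi'')>y\}}\,dw\,d\xi'\,d\xi''.$$

The integrand is jointly log-concave in $(y,w,\xi',\xi'')$, so (T1) applies again. □

We now remove the added square. The result is a mixture of shifted chi-square laws that matches $X$ below a threshold and dominates it above. We take $c=0$ in every application except Proposition 6.

**Theorem 1** *Let $X\in\mathcal Q$, $c\ge0$ and $P(X;x)>0$. If $c=0$, assume also that $P(X;x)<1$. Then there are $\lambda>0$, with $\lambda\ge\tau$, and a variable $U\ge0$ independent of $Z$, such that $\tilde X:=x+c\lambda+\lambda(Z-U)$ satisfies*

$$P(X;y)\le P(\tilde X;y)\quad\text{for all }y,\qquad\text{with equality for }y\le x+c\lambda.$$

*Proof* For $\lambda\ge\tau$ and $\operatorname{Re}s\ge0$, we have

$$\psi(s):=\sqrt{1+\lambda s}\,\sqrt{1+\tau s}=1+\sqrt{\lambda\tau}\,s+\frac s\pi\int_\tau^\lambda\frac{\sqrt{(\lambda-v)(v-\tau)}}{v(1+vs)}\,dv.\tag{7}$$

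For $s>0$, this follows by taking $b=0$ and $b=1/s$ in the classical semicircle integral

$$\frac1\pi\int_\tau^\lambda\frac{\sqrt{(\lambda-v)(v-\tau)}}{v+b}\,dv=b+\frac{\lambda+\tau}2-\sqrt{(b+\lambda)(b+\tau)}.$$

Analytic continuation gives the general case.

Let $W$ be the sum of $X$ and an independent copy of $\tau Z$. Let $T$ be its tail and $f=-T'$ its density, using right derivatives. The density of $W$ plus an independent exponential variable of mean $v$ is

$$f_v(y)=\frac1v\int_0^\infty\big(T(y-vt)-T(y)\big)e^{-t}\,dt.$$

For positive $\lambda\ge\tau$, define

$$r_\lambda(y):=T(y)-\sqrt{\lambda\tau}\,f(y)-\frac1\pi\int_\tau^\lambda\frac{\sqrt{(\lambda-v)(v-\tau)}}{v}f_v(y)\,dv.$$

The function $T-r_\lambda$ is nonnegative and integrable. By (7), its transform $\int e^{-sy}(T-r_\lambda)\,dy$ at imaginary $s\neq0$ is $\mathbb E[e^{-sW}](\psi(s)-1)/s$. Convolution with the law of $\lambda Z$ turns this into $\mathbb E[e^{-sX}](1-1/\psi(s))/s$. This is also the transform of $P(W+\lambda Z;\cdot)-P(X;\cdot)$. Therefore,

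$$P(X;y)=\mathbb E[r_\lambda(y-\lambda Z)]\quad\text{for almost every }y.\tag{8}$$

By Proposition 1, $f/T$ and $f_v/T$ are nondecreasing on $\{T>0\}$, so $r_\lambda/T$ is nonincreasing there. If $T(y)=0$, then $\tau=0$ and $r_\lambda(y)<0$. Consequently,

$$r_\lambda(y)\ge0\ \Longrightarrow\ r_\lambda\text{ is nonnegative and nonincreasing on }(-\infty,y].\tag{9}$$

When $T(y)>0$, the bound $f_v(y)\le f(y)/T(y)$ shows that $r_\lambda(y)$ is continuous in $\lambda$.

Let $\Lambda$ be the set of positive $\lambda\ge\tau$ with $r_\lambda(x+c\lambda)\ge0$. We check that it is nonempty and bounded. If $\tau>0$, then $T(y)\ge P(X;x)S((y-x)/\tau)$. Convexity of $-\log T$ then gives $f/T\le1/\tau$, so $\tau\in\Lambda$. If $\tau=0$, choose $y>x$ with $T(y)>0$. Since $r_\lambda(y)\to T(y)$ as $\lambda\downarrow0$, (9) puts all small $\lambda$ in $\Lambda$. Finally, $r_\lambda(y)\to-\infty$ as $\lambda\to\infty$ whenever $T(y)<1$. Our assumptions provide such a $y$ with $y\le x+c\lambda$ for all large $\lambda$, so (9) shows that $\Lambda$ is bounded.

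Take $\lambda=\sup\Lambda$. By (9) and continuity in $\lambda$, the function $r_\lambda$ is nonnegative and nonincreasing to the left of $x+c\lambda$, and nonpositive to the right. It tends to one at $-\infty$ because $T-r_\lambda$ is integrable. Thus $(r_\lambda)_+$ agrees almost everywhere with the tail of a variable $R\le x+c\lambda$. By (8), $\tilde X=R+\lambda Z$ has the required properties for almost every $y$. Both tails are continuous, so they hold for every $y$. □

The decomposition limits how quickly a tail can vary.

**Proposition 2** *Take $c=0$ in Theorem 1 and set $w(y):=e^{y/\lambda}P(X;y)$. Then $w(y)\le w(x)$ for $y\ge x$. For $y\le x$ and $L>0$,*

$$\int_{y-L}^yw(v)\,dv\le2Lw(y),\tag{10a}$$

$$w(y)\ge\int_0^\infty w(y-L-v)\,\frac{\sqrt L}{\pi\sqrt v\,(v+L)}\,dv.\tag{10b}$$

*The kernel in (10b) has total mass one.*

*Proof* The first claim follows from $S(u+s)\le e^{-s}S(u)$ for $u,s\ge0$. On $(-\infty,x]$, equation (8) represents $w$ as a nonnegative mixture of the functions $(y-b)^{-1/2}\mathbf 1_{\{y>b\}}$. Each of these satisfies (10a) by direct integration. Each satisfies (10b) because

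$$\int_0^B\frac{dv}{\sqrt{v(B-v)}\,(v+L)}=\frac{\pi}{\sqrt{L(L+B)}}\qquad(B>0).$$

The substitution $v=Lz^2$ gives the total mass. □

## 4 Conservatism of Higher-Moment Buffered Probability

To use Theorem 1 in (1), we need a single multiplier $a$ that works for every shift of $Z$.

**Proposition 3** *For each $p\ge1$, there are $u_*,d>0$ such that $\Psi(u):=\mathbb E[(1+(Z-u)/d)_+^p]$ satisfies $\Psi(u_*)=\bar P_p(Z;u_*)^p$ and*

$$\frac{\Psi(u)}{S(u)}\le\frac{\Psi(u_*)}{S(u_*)}=:C_p\qquad\forall\,u\ge0.$$

*In particular, $C_p=\max_x\bar P_p(g^2;x)^p/P(g^2;x)$. Moreover, $C_1=1/\kappa$.*

*Proof* Set $M_r(\eta):=\mathbb E[(Z-\eta)_+^r]$ and $M_0:=S$. These functions are continuous, are smooth away from zero, and satisfy $M_{r+1}'=-(r+1)M_r$. Moreover,

$$\eta M_r''+(\eta-r+\tfrac12)M_r'-rM_r=0\qquad(\eta\ne0,\ r\ge0).\tag{11}$$

For $r\ge2$, this is the identity $\mathbb E[Z\phi'(Z)]=\mathbb E[(Z-\frac12)\phi(Z)]$ with $\phi=(\cdot-\eta)_+^{r-1}$. Differentiating the equation of order $r+1$ gives that of order $r$.

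*Step 1: choice of $u_*$ and $d$.* Let $h:=\gamma/S$ and $h_p:=pM_{p-1}/M_p$. The function $uh(u)=\mathbb E[Z\mid Z>u]-\frac12$ increases from $0$ to $\infty$. It is less than $u+\frac12$ because $h>1$. Hence the solution of $u_0h(u_0)=p$ exceeds $p-\frac12$, and

$$h_p(0)=p/(p-\tfrac12)>h(u_0).$$

Thus $h_p(u-p/h(u))-h(u)$ is positive at $u_0$, while it tends to $-\infty$ as $u\downarrow0$. Let $u_*\in(0,u_0)$ be a zero and put $d:=p/h(u_*)$, so that $u_*<d<p$.

By construction, $\omega:=d\Psi'+p\Psi$ vanishes at $u_*$. This is the optimality condition for $a=1/d$ in the convex problem (1), so $\Psi(u_*)=\bar P_p(Z;u_*)^p$. For $p=1$, we have $h_1(\eta)=1/(\frac12-\eta)$ when $\eta<0$. We may therefore take $u_*=\frac12$, which gives $\Psi(u_*)/S(u_*)=1/\kappa$.

*Step 2: the shape of $j:=-\Psi'/\gamma$.* We have $j(u_*)=C_p$ and

$$j(u)=\frac{pM_{p-1}(u-d)}{d^p\gamma(u)}=\frac{pe^d}{d^p}\int_{(d-u)_+}^\infty v^{p-1}e^{-v}\Big(1+\frac{v-d}u\Big)^{-1/2}dv.$$

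Thus $j$ is positive and continuous, and it has a finite limit $j(\infty)$. Also, $u^2j'(u)\to\frac12(p-d)j(\infty)>0$. Substitution in (11) with $r=p-1$ gives

$$j''+b(u)j'=\frac{(p-d)(u_1-u)}{2u^2(u-d)}\,j,\qquad u_1:=\frac{3d}{2(p-d)},$$

where $b$ is continuous on $(0,d)$ and $(d,\infty)$. On each interval, there is a positive integrating factor $\mu$ such that $(\mu j')'$ has the sign of $(u_1-u)/(u-d)$.

If $u_1\ge d$, then $\mu j'$ decreases on $(0,d)$ and increases on $(d,u_1)$. It decreases on $(u_1,\infty)$, where it must stay positive. If $u_1<d$, it decreases and then increases on $(0,d)$, and it stays positive on $(d,\infty)$. In either case, there are $0\le v_1\le v_2<\infty$ such that $j'<0$ on $(v_1,v_2)$ and $j'>0$ elsewhere, apart from finitely many points. In particular, $j$ is locally absolutely continuous.

*Step 3: global maximality.* Equation (11) with $r=p$ reads $(e^u\omega)'=-\sqrt{u/\pi}\,j'$, and $e^u\omega$ vanishes at $u_*$ and at infinity. Also, $\int_{u_*}^\infty(j-C_p)\gamma\,du=0$. Integrating the latter by parts, we obtain

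$$\int_{u_*}^\infty\sqrt u\,j'(u)\,du=0=\int_{u_*}^\infty S(u)j'(u)\,du.\tag{12}$$

Since $S(u)/\sqrt u$ is strictly decreasing, (12) forces $j'$ to change sign at least twice on $(u_*,\infty)$. Hence $u_*<v_1<v_2$.

Now $S$ is a decreasing, strictly convex function of $\sqrt u$. Let $A-B\sqrt u$ be its chord through $v_1$ and $v_2$, so that $A>0$. Then $S(u)-A+B\sqrt u$ has the sign of $j'$. Integrating their product over $(u_*,\infty)$ and using (12) gives $j(\infty)<C_p$.

It follows that $j-C_p$ has successive signs $-,+,-$, with the first change at $u_*$. The function $\Psi-C_pS$ has derivative $(C_p-j)\gamma$ and vanishes at $u_*$ and at infinity. It is therefore nonpositive. □

For the lower bound, define $B_p(\varepsilon):=\bar P_p(-g^2;-u)^p$, where $G(u)=\varepsilon\in(0,1)$.

**Proposition 4** *For $p\ge1$, we have $B_p(\varepsilon)\ge B_1(\varepsilon)\ge\min\{1,\varepsilon/(1-\kappa)\}$. Moreover, $B_1(\varepsilon)/\varepsilon\to\sqrt3$ as $\varepsilon\downarrow0$.*

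*Proof* If $u\ge1$, then $B_1=1$. Otherwise, $u=\mu(b):=\mathbb E[g^2\mid g^2<b]$ for some $b$, and (4) gives $B_1=G(b)$. Integration by parts yields

$$\frac{G'(b)}{G(b)}=\frac{1-\mu}{2b},\qquad\mu'=\frac{(b-\mu)(1-\mu)}{2b}.$$

Wherever $b<3\mu+\mu^2$, we have

$$(3\mu+\mu^2)'<\frac{(3+2\mu)(1-\mu)(2+\mu)}{2(3+\mu)}<1.$$

Since $\mu(0+)=0$, it follows that $b\ge3\mu+\mu^2$ everywhere. Therefore,

$$\frac{d\log G(\mu)}{d\log G(b)}=\frac{(b-\mu)(1-\mu(\mu))}{2\mu}\ge\Big(1+\frac\mu2\Big)\Big(1-\frac\mu3\Big)\ge1.$$

Thus $\varepsilon/B_1=G(\mu(b))/G(b)$ increases to $G(1)=1-\kappa$ as $b\to\infty$. The last claim follows from $\mu(b)\sim b/3$ as $b\downarrow0$. □

We can now prove (2).

**Theorem 2** *Let $X\in\mathcal Q$, $p\ge1$ and $\varepsilon:=P(X;x)\in(0,1)$. Then*

$$B_p(\varepsilon)\le\bar P_p(X;x)^p\le C_p\,\varepsilon.$$

*The lower bound is attained by $-g^2$ for every $\varepsilon$. The upper bound is attained by $g^2$ at $x=2u_*$.*

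*Proof* Theorem 1 and Proposition 3 give

$$\bar P_p(X;x)^p\le\mathbb E\Big[\Big(1+\frac{X-x}{\lambda d}\Big)_+^p\Big]\le\mathbb E[\Psi(U)]\le C_p\,\mathbb E[S(U)]=C_p\,\varepsilon.$$

Next, apply Theorem 1 to $-X$ at $-x$ and rescale. This gives $\lambda>0$ and $V\ge0$, independent of $g$, such that $X-x$ stochastically dominates $\lambda(V-g^2)$ and $\mathbb E[G(V)]=\varepsilon$. In particular, $V$ is integrable. If $G(u)=\varepsilon$, then concavity gives $\mathbb E[V]\ge u$. By Jensen's inequality in $V$,

$$\mathbb E[(1+a(X-x))_+^p]\ge\mathbb E[(1+a\lambda(u-g^2))_+^p]\ge B_p(\varepsilon)\qquad\forall\,a\ge0.$$

The equality cases follow from the definitions of $B_p$ and $C_p$. □

When $P(X;x)\in\{0,1\}$, inequality (2) is immediate. For convex losses and rare events, the gap between the upper and lower bounds disappears.

**Theorem 3** *Fix $p\ge1$. Uniformly over convex $X\in\mathcal Q$, as $\varepsilon:=P(X;x)\downarrow0$,*

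$$\bar P_p(X;x)^p=\Big(c_p+O\big(\log(1/\varepsilon)^{-1/2}\big)\Big)\varepsilon.$$

*Proof* The function $t(y):=\Phi^{-1}(1-P(X;y))$ is concave by (T2) and passage to the limit. Let $h(y)$ be the left derivative of $-\log P(X;y)$. The function $-\log(1-\Phi(t))$ has derivative at least $t$ and second derivative at most one. Bounding $t(\cdot)$ by its tangent therefore gives, whenever $t(y)>0$,

$$P\big(X;y+s/h(y)\big)\ge P(X;y)\exp\Big(-s-\frac{s^2}{2t(y)^2}\Big)\qquad\forall\,s\in\mathbb R.\tag{13}$$

Take $\lambda$ from Theorem 1. For such $y\le x$, insert (13) into (10a) with $L=t(y)/h(y)$. Jensen's inequality gives

$$t(y)\Big(1-\frac1{\lambda h(y)}\Big)\le1+2\log2<3.$$

Write $t=t(x)$, so that $t\sim\sqrt{2\log(1/\varepsilon)}$, and assume $t\ge p+4$. On the interval where $t-1\le t(y)\le t$, we obtain $\lambda h\le(t-1)/(t-4)$. The integral of $h$ over this interval is at least $t-1$, so its length is at least $(t-4)\lambda\ge p\lambda$. Together with Proposition 2, this yields

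$$P(X;y)\le e^{3p/(t-4)}\varepsilon\,e^{-(y-x)/\lambda}\qquad\forall\,y\ge x-p\lambda.\tag{14}$$

Now set

$$F(d):=\frac1\varepsilon\mathbb E\Big[\Big(1+\frac{h(x)(X-x)}d\Big)_+^p\Big]=\frac p{\varepsilon d^p}\int_0^\infty v^{p-1}P\Big(X;x+\frac{v-d}{h(x)}\Big)dv.$$

By (14), $F(d_0)\le e^{3p/(t-4)}c_p$ at $d_0:=p\lambda h(x)$. This is the upper estimate. By (13) and Jensen's inequality,

$$F(d)\ge\Gamma(p+1)\frac{e^d}{d^p}\exp\Big(-\frac{p+(p-d)^2}{2t^2}\Big).$$

Hence $F(d)\ge c_p-O(t^{-2})$ for $d\le2p$, and $F(2p)\ge(e/2)^pc_p-O(t^{-2})$. For large $t$, we have $d_0<2p$ and $F(2p)>F(d_0)$. Convexity in $1/d$ then gives $F(d)\ge F(2p)$ for $d>2p$, which completes the lower estimate. □

## 5 Convexification of Chance Constraints

Let $\mathcal P_n$ be the space of polynomials of degree at most two in $n$ independent standard normal variables. We call such a polynomial *even* if it has no linear terms. We absorb the threshold into $X$. By (4a) and Theorem 2, every nonzero $X\in\mathcal P_n$ satisfies

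$$\mathbb E[X\mid\Theta]\ge0\ \Longrightarrow\ P(X;0)\ge\kappa\,\mathbb P(\Theta).\tag{15}$$

This will give the factor $\rho_1$. To reach $\rho_0$, we need a counterpart of (15) for the moment of order one half.

**Proposition 5** *The minimum in (3) is attained at some $t_*\in(1,5/3)$, and $\rho_0>1.444$. Moreover,*

$$\mathbb E[(1+s+t_*g^2)_+]\le2\rho_0\,\mathbb E[(s+t_*g^2)_+^{1/2}]\qquad\forall\,s\le\rho_0^2.\tag{16}$$

*Proof* Since $\gamma(y)=\pi^{-1}\int_1^\infty e^{-zy}(z-1)^{-1/2}dz$, the partial moments $M_r$ satisfy

$$M_r(u)=\frac{\Gamma(r+1)}\pi\int_1^\infty\frac{e^{-zu}}{z^{r+1}\sqrt{z-1}}\,dz\qquad(u\ge0).\tag{17}$$

In particular, they are log-convex on $[0,\infty)$. With $u=(t-1)/(2t)$, the expectation in (3) is $M_{1/2}(u)/\sqrt{1/2-u}$, which is also log-convex. In terms of modified Bessel functions,

$$M_{1/2}(u)=\frac{ue^{-u/2}}{2\sqrt\pi}\big(K_1(u/2)-K_0(u/2)\big),\qquad M_{1/2}'(u)=-\frac{e^{-u/2}}{2\sqrt\pi}K_0(u/2).$$

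The logarithmic derivative of the expectation tends to $-\infty$ as $u\downarrow0$. At $u=1/5$, that is, $t=5/3$, we use $K_0(0.1)=2.4270\ldots$ and $K_1(0.1)=9.8538\ldots$. The logarithmic derivative there exceeds $0.03$, and the expectation is less than $0.6923$. This proves the first two claims.

Let $J(s)$ denote the right side of (16). It is convex for $s\le0$ by (17), and concave for $s\ge0$. Stationarity at $t_*$ and Euler's identity for the homogeneous function $(s,t)\mapsto\mathbb E[(s+tg^2)_+^{1/2}]$ give $J(1-t_*)=2$ and $J'(1-t_*)=1$. Thus $J(s)\ge1+s+t_*$ for $s\le0$.

At $s=\rho_0^2>2$, Jensen's inequality in $|g|$ gives $J(s)^2\ge4s(s+2t_*/\pi)$. This exceeds $(1+s+t_*)^2$, because the difference of these two polynomials is positive at $s=2$ and increases thereafter. Concavity now proves (16) on $[-1,\rho_0^2]$.

For $s\le-1$, put $\lambda=2t_*$ and $u=-s/\lambda$. By (17), the left side of (16) minus the right side is

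$$D(u)=\frac{\sqrt\lambda}\pi\int_1^\infty\frac{e^{-zu}}{z^{3/2}\sqrt{z-1}}\Big(\sqrt{\lambda/z}\,e^{z/\lambda}-\sqrt\pi\rho_0\Big)dz.$$

The expression in parentheses is convex in $z$ and tends to infinity. It is negative at $z=1$, since $\sqrt\lambda e^{1/\lambda}<2.47<\sqrt\pi\rho_0$ for $2<\lambda<10/3$. It therefore changes sign exactly once, at some $z_0$, and $e^{z_0u}D(u)$ is nonincreasing. Since $D(1/\lambda)\le0$, the proof is complete. □

**Proposition 6** *Let $Y$ belong to $\mathcal Q$ or be constant, and suppose $\mathbb E[Y\mid\Theta]\ge u>0$. Then*

$$\mathbb E[(Y)_+^{1/2}]\ge\rho_0^{-1}\sqrt u\,\mathbb P(\Theta)\qquad\text{and}\qquad\mathbb E[G(Y)]\ge(\rho_0^{-1}-Cu)\sqrt{2u/\pi}\,\mathbb P(\Theta).$$

*Proof* The constant case follows from (5). Otherwise, apply Theorem 1 with $x=0$ and $c=\rho_0^2/(2t_*)$, and put $d:=\lambda/(2t_*)$. Then $Y/d$ is stochastically dominated by $\rho_0^2+2t_*(Z-U)$, and their laws agree below $\rho_0^2$. The function $(1+y)_+-2\rho_0(y)_+^{1/2}$ is nondecreasing above $\rho_0^2$. Hence (16) gives the last inequality in

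$$2\sqrt{u/d}\;\mathbb P(\Theta)\le(1+u/d)\mathbb P(\Theta)\le\mathbb E[(1+Y/d)_+]\le2\rho_0\,\mathbb E[(Y/d)_+^{1/2}].$$

This proves the first claim.

For the second, we may assume that $u$ is small. The ratio $\mathbb E[(1+\rho_0^2+2t_*(Z-v))_+^2]/S(v)$ is continuous for $v\ge0$ and has a finite limit at infinity. If $A$ denotes its supremum, then

$$\mathbb P(\Theta)\le\mathbb E[(1+Y/d)_+^2]\le A\,P(Y;\rho_0^2d)\le A\,P(Y;d).$$

If $d\ge4A^2u$, then $\mathbb E[G(Y)]\ge G(4A^2u)\mathbb P(\Theta)/A$, which suffices by (5). Otherwise,

$$\mathbb E[(Y)_+^{3/2}]\le Ad^{3/2}P(Y;d)\le4A^3u\,\mathbb E[(Y)_+^{1/2}],$$

and we conclude by (5) and the first claim. □

The next proposition describes the losses for which (15) is insufficient: they have a direction of strong negative curvature.

**Proposition 7** *There are absolute constants $\theta_0,\varepsilon_0>0$ with the following property. If $X\in\mathcal P_n$ satisfies $0<P:=P(X;0)\le\varepsilon_0$ and $\bar P(X;0)\le2.2P$, then its quadratic part has an eigenvalue $-m$ with*

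$$m\ge\theta_0\sqrt{\log(1/P)}\;\mathbb E[X\mid X>0].$$

*Proof* Scale $X$ so that $a=1$ is optimal in (1) with $p=1$. The optimality condition is $\mathbb E[X\mathbf 1_{\{X>-1\}}]=0$, so

$$P(X;-1)=\int_{-1}^\infty P(X;y)\,dy=\bar P(X;0)\le2.2P.\tag{18}$$

In particular, $\mathbb E[X\mid X>0]\le2.2$. By (T3), it suffices to find $s\in(0,2]$ with $\mathbb E[e^{sX}]\le CP$.

If $P(X;2)>0$, apply Theorem 1 at $x=2$ and set $t:=\min\{2,1/\lambda\}$. Otherwise $\tau=0$, and we set $t:=2$. In both cases, $t\tau\le1$. By Proposition 2, $w(y):=e^{ty}P(X;y)/P$ is at most $e^4$ for $y\ge0$. Since $tX-|\xi|^2/2$ is concave, (T1) shows that

$$V(y):=\int_{-\infty}^yw(v)\,dv=\frac1{tP}\,\mathbb E[\min\{e^{ty},e^{tX}\}]$$

is log-concave. Put $L:=V(0)\ge1/t$. As $w(0)=1$, log-concavity gives

$$V(y)\le Le^{y/L}\quad\text{and}\quad w(y)\ge V(y)/L\qquad(y\le0).\tag{19}$$

We claim that $L\le C$. If $t=2$, then (18) and (19) give $2.2e^{-2}\ge w(-1)\ge1-2.2/L$, so $L\le4$.

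If $t=1/\lambda<2$, then (10a) and (19) give $w(-v)\ge1-2v/L$ for $v\ge0$. For $0<y\le2$, use (10b) with length parameter $y$. If $L$ exceeds a suitable absolute constant, these bounds imply $w\ge0.9$ throughout $[-1,2]$. Jensen's inequality for the mean-zero density $\frac29(2-y)$ on this interval gives $\int_{-1}^2e^{-ty}dy\ge\frac32\sqrt e$. Since $0.9\cdot\frac32\sqrt e>2.2$, this contradicts (18) and proves the claim.

Finally, take $s:=t-1/(2L)$. Integration by parts and (19) give

$$\mathbb E[e^{sX}]=sP\int_{\mathbb R} e^{-y/(2L)}w(y)\,dy\le sP(2L+2Le^4)\le CP.\qquad\square$$

We now construct separating hyperplanes.

**Proposition 8** *Let $0<\varepsilon<\kappa$ and $X\in\mathcal P_n$ with $P(X;0)>\rho_1\varepsilon$. There is a linear functional $\ell$ such that $\ell(1)=1$, $\ell(X)\ge0$, and $\ell(X')<0$ for every nonzero $X'\in\mathcal P_n$ with $P(X';0)<\varepsilon$.*

*On the even polynomials, and for $\varepsilon$ below an absolute constant, the same holds with $\rho_1$ replaced by $\rho_0+C/\sqrt{\log(1/\varepsilon)}$.*

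*Proof* If $X$ is constant, take $\ell=\mathbb E$ and use (15). Otherwise, choose $\eta$ with $P(X;\eta)=\varepsilon/\kappa$ and define

$$\ell_1(X'):=\mathbb E[X'\mid X>\eta].$$

By (15), this functional works if $\ell_1(X)\ge0$. If $\ell_1(X)<0$, then (4b) gives $\bar P(X;0)\le\varepsilon/\kappa$. By (2), this forces $P(X;0)\le\rho_1\varepsilon$, which proves the first assertion.

Now let $X$ be even, with $\ell_1(X)<0$ and $P:=P(X;0)>\rho_0\varepsilon$. Then $P\le\bar P(X;0)\le\varepsilon/\kappa\le2.2P$, so Proposition 7 applies. After a rotation and relabeling, $X=m(Y-\xi_0^2)$, where $Y$ is a diagonal even polynomial in the other coordinates. Set $\Theta:=\{Y>0\}$ and $u:=\mathbb E[Y\mid\Theta]$. Concavity of $G$ and Chebyshev's association inequality on $\Theta$ give

$$\mathbb E[(X)_+]\ge\tfrac m2\,\mathbb E[YG(Y)]\ge\tfrac m2\,uP.$$

Using Proposition 7, and then Jensen's inequality, we obtain

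$$u\le C/\sqrt{\log(1/\varepsilon)},\qquad P=\mathbb E[G(Y)]\le\sqrt{2u/\pi}\;\mathbb P(\Theta).\tag{20}$$

Let $\Sigma$ be diagonal, with $\Sigma_{00}=u$ and $\Sigma_{ii}=\mathbb E[\xi_i^2\mid\Theta]$ for $i\ne0$. Define

$$\ell_0(c+\xi^\top A\xi):=c+\operatorname{tr}(A\Sigma).$$

Then $\ell_0(X)=0$. Suppose that $X'\ne0$ is even and $\ell_0(X')\ge0$. Among symmetric matrices with given eigenvalues, $\operatorname{tr}(A\Sigma)$ is maximized by a diagonal one. Without changing the law of $X'$, we may thus assume that $X'=Y'-m'\xi_0^2$, with $Y'$ a polynomial in the other coordinates.

If $m'\le0$, then $u\le1$ gives $\mathbb E[X'\mid\Theta]\ge0$. By (15) and (20), $P(X';0)\ge\kappa\mathbb P(\Theta)\ge P$ for small $\varepsilon$. If $m'>0$, scale so that $m'=1$. Then $\mathbb E[Y'\mid\Theta]\ge u$, and Proposition 6 and (20) give

$$P(X';0)=\mathbb E[G(Y')]\ge(\rho_0^{-1}-Cu)P.$$

In both cases, the assumed lower bound on $P$ gives $P(X';0)\ge\varepsilon$. □

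Let $H(\varepsilon)$ be the supremum of $P(X;0)$ over all $n$ and all $X$ in the convex hull of $\{X'\in\mathcal P_n:P(X';0)\le\varepsilon\}$. Define $H_0(\varepsilon)$ in the same way using even polynomials.

**Theorem 4** *With the constants in (3),*

$$\sup_{0<\varepsilon<\kappa}\frac{H(\varepsilon)}\varepsilon=\rho_1\qquad\text{and}\qquad\lim_{\varepsilon\downarrow0}\frac{H_0(\varepsilon)}\varepsilon=\rho_0.$$

*Proof* The upper bounds follow from Proposition 8 at levels slightly above $\varepsilon$. For the lower bounds, consider

$$X_i=u+t(\xi_i^2-1)-\xi_0^2\quad(i\ge1),\qquad q(u,t):=P(X_i;0).\tag{21}$$

Their averages converge in $L^2$ to $u-\xi_0^2$. Hence $H(\varepsilon)\ge H_0(\varepsilon)\ge G(u)$ whenever $q(u,t)\le\varepsilon$.

For fixed $u\in(0,1)$, dominated convergence gives $t(q(u,t)-\kappa)\to-(1-u)G'(1)$ as $t\to\infty$. Thus $q(u,t)<\kappa$ for large $t$, and letting $u\uparrow1$ gives $\rho_1$. By (5), $q(u,t_*u)\le\rho_0^{-1}\sqrt{2u/\pi}$, whereas $G(u)\sim\sqrt{2u/\pi}$ as $u\downarrow0$. This gives $\rho_0$. □

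## 6 Example

For a standard normal loss and $x=1,2,3$, the table in [10] gives $\bar P/P\approx2.40,2.55,2.61$ and $\bar P_2^2/P\approx2.91,3.26,3.43$. Theorem 3 identifies the limits $e$ and $e^2/2$ and shows that all convex quadratic losses share them.

The worst cases are only slightly larger. We have $C_1\approx3.151$. Since $u_*<d$ in Proposition 3, the positive part is inactive at the extremal threshold. Minimizing the resulting quadratic in $a$ gives

$$C_2=\max_{1\le x\le3}\frac{2}{(2+(x-1)^2)(1-G(x))}\approx4.24.$$

No such constant exists in degree three. Let $X=g^2(g/t-1)$ with $t$ large, and put $\varepsilon:=P(X;0)=1-\Phi(t)$. Then $\mathbb E[(X)_+]\ge t\,\mathbb E[(g-t)_+]\sim\varepsilon$. If $a\ge\varepsilon^{-2/3}$, this gives $\mathbb E[(1+aX)_+]\ge\varepsilon^{1/3}/C$. For smaller $a$, the event $0\le g\le\varepsilon^{1/3}/2$ gives the same bound. Hence $\bar P_p^p/P$ is unbounded for every $p\ge1$.

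## 7 Application to Optimal Design

Consider first the compliance problem of [10], with its load replaced by a Gaussian field $f$ of arbitrary mean. For a design $z$ with stiffness operator $K(z)$, the compliance $\langle f,K(z)^{-1}f\rangle$ is a convex quadratic loss. The function $B_p$ is strictly increasing on $(0,1-\kappa]$ by [10, Sect. 4]. For $\varepsilon<1-\kappa$, Theorem 2 therefore gives

$$P\le B_p(\varepsilon)/C_p\ \Longrightarrow\ \bar P_p^p\le B_p(\varepsilon)\ \Longrightarrow\ P\le\varepsilon.$$

For small $\varepsilon$, Theorem 3 provides $\theta=O(\log(1/\varepsilon)^{-1/2})$ such that

$$P\le(1-2\theta)\varepsilon\ \Longrightarrow\ \bar P_p^p\le(1-\theta)c_p\varepsilon\ \Longrightarrow\ P\le\varepsilon.$$

Thus the recalibrated higher-moment constraint is asymptotically equivalent to the chance constraint, uniformly over designs, meshes and load covariances.

We now turn to computational complexity. We use the following consequence of (T4) and Chebyshev's inequality: for $X,X'\in\mathcal P_n$ with $X\ne0$,

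$$\mathbb P(|X|\le|X'|)\le C\big(\|X'\|_2/\|X\|_2\big)^{2/5}.\tag{22}$$

**Proposition 9** *For rational $X,X'\in\mathcal P_n$ with $X\ne0$, the values $\mathbb E[(X)_+]$ and $\mathbb E[X'\mathbf 1_{\{X>0\}}]$ can be computed within $2^{-N}$ in time polynomial in $N$ and the input size.*

*Proof* By (22), the second value is approximated by a difference quotient of the first with a step of polynomial bit size. The first is $\frac12(\mathbb E[X]+\mathbb E|X|)$, which is Lipschitz in $L^2$. After scaling and approximate diagonalization, assume that $X=c+\sum_j(\alpha_j\xi_j^2+\beta_j\xi_j)$ and $\|X\|_2\le1$. Then

$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\varphi(t)}{t^2}\,dt,\qquad\varphi(t)=e^{ict}\prod_j\frac{\exp\big(-\beta_j^2t^2/(2(1-2i\alpha_jt))\big)}{\sqrt{1-2i\alpha_jt}}.$$

The range outside $[2^{-N},2^N]$ contributes $O(2^{-N})$. Split the rest into $2N$ intervals $[T,2T]$. On each one, $|\varphi|\le e^{-\sigma/10}$, where $\sigma:=\sum_j\beta_j^2\min\{T^2,\alpha_j^{-2}\}$. If $\sigma>20N$, the contribution of $\varphi$ is at most $2^{-N}$.

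Otherwise, for each $j$ with $|\alpha_j|T\ge1$, write

$$-\frac{\beta_j^2t^2}{2(1-2i\alpha_jt)}=-\frac{i\beta_j^2t}{4\alpha_j}+\frac{i\beta_j^2t}{4\alpha_j(1-2i\alpha_jt)}.$$

On the disc $|t-3T/2|\le T$, we have $|1-2i\alpha_jt|\ge\max\{\frac12,|\alpha_jt|\}$. Hence $\varphi(t)/t^2=e^{i\omega t}\chi(t)$, where $\omega$ is real and $\chi$ is analytic and bounded by $e^{O(n+N)}$ on the disc. A Taylor polynomial of degree $O(n+N)$ approximates $\chi$ within $2^{-2N}$ on $[T,2T]$. Its coefficients follow from power-series arithmetic, and its product with $e^{i\omega t}$ integrates in closed form. Increasing $N$ absorbs the accumulated errors. □

An *instance* consists of a nonempty rational polytope $\mathcal Z$ given by inequalities, a rational affine map $z\mapsto X_z\in\mathcal P_n$, and a rational $\varepsilon\in(0,\kappa)$. A budget on a linear cost can be included in $\mathcal Z$. The instance is *even* if every $X_z$ is even. An algorithm has *factor* $\rho$ if it returns $z\in\mathcal Z$ with $P(X_z;0)\le\rho\varepsilon$ whenever some design has failure probability at most $\varepsilon$. Since $\varepsilon$ is written in binary, exponentially small risk levels are allowed.

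**Theorem 5** *Fix $\delta>0$.*

1. *Factor $\rho_1+\delta$ is achievable in deterministic polynomial time. For some fixed $\varepsilon<\kappa$, factor $\rho_1-\delta$ is NP-hard, already on even instances.*
2. *There is $\varepsilon_\delta>0$ such that, on even instances with $\varepsilon\le\varepsilon_\delta$, factor $\rho_0+\delta$ is achievable in deterministic polynomial time. For every fixed rational $\varepsilon\in(0,\varepsilon_\delta]$, factor $\rho_0-\delta$ is NP-hard on even instances.*

*Proof* Let $\rho$ denote $\rho_1$ or $\rho_0$, as appropriate.

*Algorithms.* Linear programming detects whether some $X_z$ is zero, in which case we return that design. Otherwise, $\|X_z\|_2\ge2^{-\mathrm{poly}}$ on $\mathcal Z$, where poly denotes a polynomial in the input size. Choose $\varepsilon'<\kappa$ with $\varepsilon'-\varepsilon\ge2^{-\mathrm{poly}}$, so that Proposition 8 at level $\varepsilon'$ applies whenever $P(X;0)>(\rho+\delta/2)\varepsilon$.

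If the instance is feasible, (22) provides $\nu=2^{-\mathrm{poly}}$ and a ball $\mathcal B\subset\mathcal Z$ on which $X_z+\nu\ne0$ and $P(X_z+\nu;0)<\varepsilon'$. Its radius is at least $2^{-\mathrm{poly}}$ in the affine hull of $\mathcal Z$.

Run the ellipsoid method [8, Ch. 3] in that affine hull. At a center outside $\mathcal Z$, use a violated inequality. At a center $z\in\mathcal Z$, evaluate $P(X_z;0)$ within $\delta\varepsilon/8$, and stop if the computed value is at most $(\rho+3\delta/4)\varepsilon$.

Otherwise, apply Proposition 8 to an approximate diagonalization $X$ of $X_z$. Use $\ell_1$ if its computed value at $X$ is at least $-\nu/4$, and use $\ell_0$ otherwise. Both functionals have norm at most $2^{\mathrm{poly}}$, and Proposition 9 and bisection compute them to any polynomial number of bits. The chosen functional is below $-\nu$ on the losses from $\mathcal B$ and at least $-\nu/2$ at $X_z$. The rounded cut therefore retains $\mathcal B$. The volume bound forces termination after polynomially many steps.

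*Hardness.* A label cover instance is a left-regular bipartite graph with finite label sets. Each edge carries a map from left labels to right labels and is satisfied if the chosen labels respect this map. For every $\theta>0$, with label sets of constant size, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\theta$ of the edges [1,18].

We build a polytope of local distributions in the manner of Sherali and Adams [20]. Give each vertex $v$ a distribution $\mu_v$ on its labels. Require each edge map to carry its left distribution to its right distribution. For left vertices $v,v'$, include a coupling $\mu_{vv'}$ of $\mu_v$ and $\mu_{v'}$, with $\mu_{v'v}=\mu_{vv'}^\top$ and $\mu_{vv}$ diagonal. If this polytope is empty, the instance is not satisfiable. With $k$ left vertices, set

$$A_{(v,i),(v',i')}:=\frac{\mu_{vv'}(i,i')}k,\qquad X_A:=u+t(\xi^\top A\xi-1)-\xi_0^2,$$

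where the standard normal vector $\xi$ is independent of $\xi_0$. Then $\operatorname{tr}A=1$, and $X_A$ is even and affine in the design.

A satisfying labeling makes $A$ a rank-one projection, so $P(X_A;0)=q(u,t)$ as in (21). In the other case, every design satisfies

$$\|A\|_F^2\le\frac1k\sum_{v\text{ left}}\max_i\mu_v(i)\le\theta.$$

To see the last inequality, give each left vertex a most likely label and sample each right label from its distribution. An edge at $v$ is then satisfied with probability at least $\max_i\mu_v(i)$.

By the proof of Theorem 4 and continuity, at the stated risk levels there are rational $u,t$ with $q(u,t)\le\varepsilon$ and $G(u)>(\rho-\delta)\varepsilon$. The variable $\xi^\top A\xi-1$ has mean zero and variance $2\|A\|_F^2$. For a small enough constant $\theta$, the bound $\|A\|_F^2\le\theta$ therefore implies $P(X_A;0)>(\rho-\delta)\varepsilon$. Given an algorithm of factor $\rho-\delta$, we could decide label cover by checking whether it returns a design with $\|A\|_F^2>\theta$. □

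## 8 Conclusions

For Gaussian quadratic losses, the extreme conservatism of higher-moment bPOE is determined by $g^2$ and $-g^2$, regardless of dimension. For convex quadratic losses, recalibration makes every fixed order asymptotically exact as failure becomes rare. For affine designs in a polytope, first-order bPOE gives the best worst-case polynomial-time factor over $\varepsilon<\kappa$, unless P = NP. For even losses in the rare-event limit, a half-moment inequality gives the smaller optimal factor $\rho_0$.

We have not determined the rare-event factor when linear terms are present. Theorems 2 and 4, Proposition 4 and the quasi-convexity of bPOE place the limit points of $H(\varepsilon)/\varepsilon$ as $\varepsilon\downarrow0$ between $\rho_0\approx1.445$ and $1/(\sqrt3\,\kappa)\approx1.820$.
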